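\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Perfect poverty measures]{Perfect and Almost Perfect Poverty Measures under Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the poverty axioms are compatible with $\sqrt n$-asymptotic normality if incomes are recorded with error. The error is a factor $U$, independent of the income, whose law is known and has a finite moment of some positive and of some negative order. Estimators must work at every absolutely continuous income distribution. With $\varphi(t)=\E U^{-it}$, the necessary and sufficient condition is
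\[
\int_{-\infty}^{\infty}\frac{\log(1/|\varphi(t)|)}{1+t^{2}}\,dt<\infty .
\]
When it holds, a member of Lo's General Poverty Index family satisfies the standard axioms and has an unbiased, asymptotically normal estimator. When it fails, as it does for lognormal errors, no index of any form that satisfies the focus and monotonicity axioms can be estimated at any polynomial rate. A similar integral test decides which rates, in a regular scale running from logarithmic to $n^{-1/2}$, remain attainable. For lognormal errors we also find the exact test when incomes lie in a bounded range.
\end{abstract}

\maketitle

\section{Introduction}

A poverty index has to meet two kinds of demands. It should react correctly to changes of incomes, which has been expressed through axioms since Sen \cite{sen}; see Zheng \cite{zheng} for a survey. It should also be estimable from a sample, with a confidence interval. Lo \cite{lo} gathered most of the indices in use into the General Poverty Index (GPI)
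\begin{equation}\label{gpi}
\delta\Bigl(\frac{A(Q_n,n,Z)}{nB(Q_n,n)}\sum_{j=1}^{Q_n}w(\mu_1n+\mu_2Q_n-\mu_3j+\mu_4)\,d\Bigl(\frac{Z-Y_{j,n}}{Z}\Bigr)\Bigr),
\end{equation}
where $Z$ is the poverty line, $Q_n$ is the number of poor in the sample and the $Y_{j,n}$ are the ordered incomes. He studied its asymptotic normality and asked for choices of the ingredients under which both demands are met, speaking of ``perfect or almost perfect poverty measures''.

That paper and its successors \cite{losall,lkd} take the incomes as exactly recorded. In this case a perfect measure is easy to exhibit: the Foster--Greer--Thorbecke (FGT) index \cite{fgt} of order $3$ is one. Survey incomes, however, contain reporting errors and transitory components. Ravallion \cite{rav} studied the effect of such noise on measured poverty, and Chesher and Schluter \cite{cs} gave approximate corrections for errors of small variance.

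Exact correction is a deconvolution problem. The known results concern a functional given in advance. Rates for the headcount ratio are in \cite{fan,dgj}, and rates and central limit theorems for linear functionals are in \cite{bc,st}. For a linear functional, the minimax risk is governed by a modulus of continuity \cite{dl,pw}. Van der Vaart \cite{vdv} gave a necessary condition for regular $\sqrt n$-estimation, and Escanciano \cite{esc} used it to show that smooth noise forces a smooth influence function. With Gaussian noise this function must be analytic (compare \cite{stef}), which already excludes regular $\sqrt n$-estimators of the usual indices. These results do not say for which errors some other index would succeed, nor how fast the best index can be estimated.

We answer both questions, for known multiplicative errors satisfying the moment condition (H) below. Perfect measures exist exactly when the logarithmic integral of the characteristic function of the log-error converges, and one can then be found in the GPI family. Otherwise no index satisfying Sen's focus and monotonicity axioms can be estimated at a polynomial rate at all absolutely continuous distributions. This impossibility statement assumes no formula, continuity or differentiability for the index, and no regularity or uniformity for the estimator. We then characterize the attainable slower rates, which gives a precise meaning to ``almost perfect''.

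Two tools are needed. The first is a version, for probability densities, of the theorem of Paley and Wiener \cite{paley} on Fourier transforms of functions carried by a half-line. The second reduces an arbitrary index to an additive one without losing the focus axiom.

We use the following notation. The income $Y>0$ has distribution $G$, and the line $Z$ is fixed. The survey records $n$ independent copies of $YU$, where $U>0$ is independent of $Y$ and has a known law. Put
\[
X=\log(Z/Y),\qquad \varepsilon=-\log U,\qquad W=X+\varepsilon .
\]
An individual is poor when $X>0$. An estimator is a sequence $T_n$ of measurable functions of the data $W_1,\dots,W_n$. We write $K$ for the law of $\varepsilon$, and
\[
\varphi(t)=\E e^{it\varepsilon},\qquad \Omega(t)=\log\frac1{|\varphi(t)|},\qquad \K h(x)=\E h(x+\varepsilon).
\]
The Fourier transform is $\hat u(t)=\int e^{-itx}u(x)\,dx$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive constants that may change from line to line.

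Section 2 describes the axioms and the indices. The theorems are stated in Section 3 and proved in Section 4. Section 5 applies them to particular errors.

\section{How the axioms are met within the GPI}

\subsection{The two basic axioms}

Let $\G$ be the set of absolutely continuous distributions on $(0,\infty)$. By an \emph{index} we mean any function $P:\G\to\R$. Our negative results use only the following axioms.

\medskip
(F) \emph{Focus.} $P(G)$ depends only on the restriction of $G$ to $(0,Z)$.

\smallskip
(M) \emph{Monotonicity.} If the incomes of a positive proportion of the poor are lowered, and the other incomes are unchanged, then $P$ strictly increases.
\medskip

The population values of the FGT indices of positive order, and of the Sen, Kakwani, Thon and Shorrocks indices, satisfy both.

\subsection{The mixed FGT indices}

Our positive results use FGT indices averaged over poverty lines below $Z$. Considering a range of lines is a familiar idea; see Atkinson \cite{atk}. Call $m$ a \emph{mixing density} if it is a continuous probability density that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and has a finite mean. For an integer $\alpha\ge3$, define
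\begin{equation}\label{mixed}
P_{m,\alpha}(G)=\int p\,dG,\qquad p(y)=\int_0^\infty\Bigl(1-\frac{y}{Ze^{-u}}\Bigr)_+^{\alpha}m(u)\,du .
\end{equation}
This is the population value of \eqref{gpi} when $\delta$ is the identity, $w\equiv1$, $A=B=Q_n$ and $d(v)=p(Z(1-v))$.

The function $p$ depends only on $y/Z$, is of class $C^\alpha$ on $(0,\infty)$, vanishes on $[Z,\infty)$, and tends to $1$ at $0$. Moreover
\[
(-1)^jp^{(j)}(y)>0\qquad(0<y<Z,\ 0\le j\le\alpha).
\]
Hence $P_{m,\alpha}$ satisfies focus, monotonicity, symmetry, replication invariance, scale invariance, continuity, transfer, transfer sensitivity, decomposability and subgroup consistency (see \cite{zheng}). We call these the \emph{standard axioms}.

\section{Asymptotic normality and attainable rates}

We assume throughout that

\medskip
(H) $\E U^{a}+\E U^{-a}<\infty$ for some $a>0$.
\medskip

\noindent The error need not have a density, and $\varphi$ may have zeros and may decay irregularly.

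Call an index \emph{perfect} if it satisfies the standard axioms and has an estimator such that $\sqrt n(T_n-P(G))$ has a normal limit, possibly degenerate, for every $G\in\G$.

\begin{theorem}\label{t1}
Under \textup{(H)}, the following are equivalent.

\textup{(a)} $\int_\R\Omega(t)(1+t^2)^{-1}dt<\infty$.

\textup{(b)} There is a mixing density $m$ such that each $P_{m,\alpha}$ has an unbiased estimator $T_n=n^{-1}\sum_{i=1}^n h(W_i)$, with $h$ bounded and independent of $n$.

\textup{(c)} A perfect index exists.

\textup{(d)} Some index satisfying \textup{(F)} and \textup{(M)} has an estimator such that, for every $G\in\G$, $T_n-P(G)=O_P(n^{-c})$ for some $c=c(G)>0$.
\end{theorem}

In (b) we have
\[
\sqrt n\,(T_n-P_{m,\alpha}(G))\to\mathcal N(0,\vartheta^2),\qquad \vartheta^2=\Var h(W)\ge\Var p(Y).
\]
The variance is positive for $G\in\G$ with $G(Z)>0$, and it is estimated by the sample variance of the $h(W_i)$.

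To describe slower rates, write $r_n=\exp(-\theta(\log n))$ and assume that

\medskip
(R) $\theta$ is concave and increasing on $[0,\infty)$, and $c\log(1+u)\le\theta(u)\le u/2$.
\medskip

\noindent We set $\theta(\infty)=\infty$. We shall often use that $\theta$ is subadditive and that $\theta(\lambda u)\le\lambda\theta(u)$ for $\lambda\ge1$.

\begin{theorem}\label{t2}
Under \textup{(H)} and \textup{(R)}, the following are equivalent.

\textup{(a)} $J_\theta:=\int_\R\theta(\Omega(t))(1+t^2)^{-1}dt<\infty$.

\textup{(b)} There is a mixing density $m$ such that each $P_{m,\alpha}$ has an estimator with $\sup_G\E(T_n-P_{m,\alpha}(G))^2\le Cr_n^2$.

\textup{(c)} Some index satisfying \textup{(F)} and \textup{(M)} has an estimator such that $T_n-P(G)=O_P(r_n)$ for every $G\in\G$.
\end{theorem}

One might suspect that the impossibility comes from extreme incomes. For the usual errors it does not. Fix $0<y_0<Z<y_1<\infty$ and let $\G_0$ consist of the laws in $\G$ carried by $[y_0,y_1]$. Say that $r_n$ is \emph{attainable on $\G_0$} if statement (c) of Theorem \ref{t2} holds with $\G_0$ in place of $\G$.

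\begin{theorem}\label{t3}
Assume \textup{(H)} and \textup{(R)}.

\textup{(i)} If $|\varphi(t)|\le Ce^{-c|t|}$ and $r_n$ is attainable on $\G_0$, then $\sum_j\theta(j)/j^2<\infty$. In particular no polynomial rate is attainable.

\textup{(ii)} If $U$ is lognormal and non-degenerate, $r_n$ is attainable on $\G_0$ if and only if $\sum_j\theta(j\log j)/j^2<\infty$. It is then attained for an index $P_{m,\alpha}$, in quadratic mean and uniformly on $\G_0$.
\end{theorem}

The mixing densities come from the following result.

\begin{theorem}\label{t4}
Let $\psi:\R\to[0,1]$ be even and Lipschitz, with $\psi(0)>0$ and $\int\log(1/\psi(t))(1+t^2)^{-1}dt<\infty$. Then there is a mixing density $m$ such that
\[
|\hat m(t)|\le C\,\psi(t)/(1+t^2)\qquad(t\in\R).
\]
\end{theorem}

The theorem of Paley and Wiener gives a function on the half-line with such a bound, but that function may change sign, and then the axioms may fail. For monotone $\psi$, positivity can be had from infinite convolutions, as in Ingham \cite{ing}. Theorem \ref{t4} gives positivity when $\psi$ has zeros and deep troughs.

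\section{Proofs of the results}

\subsection{Proof of Theorem \ref{t4}}

We modify the outer function of Paley and Wiener by moving the poles of its kernel off the axis, a device known from the construction of smooth analytic functions with prescribed boundary zeros \cite{hkz}. We then multiply by Laplace transforms of gamma densities and prove positivity by the saddle point method. Obtaining positivity by convolution is an idea that goes back to Fekete and P\'olya; see \cite{de,kv}.

After a change of scale, we may assume that $\psi$ is $1$-Lipschitz and is bounded below by a positive constant on $[-2,2]$. Put $\rho=\psi/2$ and $\omega=\log(e/\psi)\ge1$. For $t\ge1$ let
\[
R_t(s)=\frac{t}{s+\rho(t)-it}+\frac{t}{s+\rho(t)+it},\qquad \ell_t(s)=R_t(s)+b_0\log\Bigl(1+\frac st\Bigr),
\]
where $b_0\ge1$ is chosen below, and let
\[
\Psi(s)=\int_1^\infty\ell_t(s)\,\omega(t)\,\frac{dt}t .
\]
On $\{\re s>0\}\cup\{|s|<1/2\}$ we have $\ell_t(s)=O(1/t)$ locally uniformly. So $\Psi$ is analytic there, and it is real for real $s$. We write $s=\sigma+i\tau$ with $\sigma>0$.

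\medskip\noindent\emph{Step 1: estimates on vertical lines.}
Put $T=\sigma+t$. If $|\tau|\le T/2$, then $|s+\rho(t)\pm it|\ge T/\sqrt2-T/2\ge T/5$, and therefore
\[
|R_t^{(j)}(s)|\le CT^{-j}\qquad(j=1,2,3).
\]
As $R_t'(\sigma)$ is real, it follows that $\re R_t(s)-R_t(\sigma)\ge-C\tau^2/T^2$. If $|\tau|>T/2$, this difference is at least $-1$, because $\re R_t(s)\ge0$ and $R_t(\sigma)\le1$. The corresponding difference for $\log(1+s/t)$ equals $\frac12\log(1+\tau^2/T^2)$. We can thus fix an absolute constant $b_0$ such that
\[
\re\ell_t(s)-\ell_t(\sigma)\ge\log(1+\tau^2/T^2)\qquad(\tau\in\R).
\]
Set $\tau=(1+\sigma)u$ and
\[
\Delta(u)=\Psi(s)-\Psi(\sigma)-i\tau\Psi'(\sigma),\qquad
\Lambda=\int_1^\infty\Bigl(\frac{1+\sigma}{T}\Bigr)^2\omega(t)\frac{dt}t .
\]
Since $1/t\le(1+\sigma)/T\le1$, we have $\Lambda\ge1/2$. The inequality $\log(1+bx)\ge b\log(1+x)$, for $0\le b\le1$ and $x\ge 0$, and Taylor's formula give
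\begin{gather}
\re\Delta(u)\ge\Lambda\log(1+u^2)\qquad(u\in\R),\label{low}\\
\re\Delta(u)\le C\Lambda u^2,\qquad|\im\Delta(u)|\le C\Lambda|u|^3\qquad(|u|\le1/2),\label{up}
\end{gather}
with $C$ independent of $\sigma$.

By \eqref{low}, $\Psi''(\sigma)\le-(1+\sigma)^{-2}$. Also $|\Psi'(\sigma)|\le C\int_1^\infty\omega(t)(tT)^{-1}dt$, which tends to $0$ as $\sigma\to\infty$. So $\Psi'$ decreases on $[0,\infty)$ from $\mu:=\Psi'(0)>0$ to $0$, and $\varsigma^2:=-\Psi''(0)\ge1$.

\medskip\noindent\emph{Step 2: a signed solution.}
Let $M=e^{-N\Psi}$ with $N\ge40$. In this step only, constants may depend on $N$. The logarithmic term contributes to $\re\Psi(s)$ at least
\[
\frac12\int_1^\infty\log(1+\tau^2/t^2)\frac{dt}t\ge\frac14\log(1+\tau^2).
\]
Hence $|M(s)|\le(1+\tau^2)^{-10}$ for all $\sigma>0$.

Now let $\sigma\le1/2$ and $D=\sigma+\rho(\tau)\le1$. If $|\tau|\ge2$ and $\bigl|t-|\tau|\bigr|\le D$, then $t\ge1$ and $D/2\le\sigma+\rho(t)\le3D/2$. For these $t$ we get $\re R_t(s)/t\ge2/(13D)$ and $\omega(t)\ge\log_+(1/(3D))$. So the terms $R_t$ contribute at least $\frac14\log(1/(3D))$ to $\re\Psi(s)$. If $|\tau|\le2$, then $D$ is bounded below. In both cases
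\begin{equation}\label{Mb}
|M(s)|\le CD^{10}(1+\tau^2)^{-10}.
\end{equation}
Since $\rho$ is even and $\frac12$-Lipschitz,
\[
|s+\rho(t)\mp it|\ge\frac12\Bigl(D+\frac{|t\mp\tau|}2\Bigr)\ge\frac{Dt}{4(1+|\tau|)} .
\]
Thus $|\Psi^{(j)}(s)|\le C((1+|\tau|)/D)^{2j}$ for $1\le j\le5$. With \eqref{Mb}, this yields
\begin{equation}\label{Md}
|M^{(j)}(s)|\le C(1+\tau^2)^{-5}\qquad(0\le j\le5,\ 0<\sigma\le1/2).
\end{equation}
Define
\begin{equation}\label{inv}
m_1(x)=\frac1{2\pi}\int_\R e^{sx}M(s)\,d\tau .
\end{equation}
This function is real, continuous and independent of $\sigma>0$. Letting $\sigma\to\infty$ shows that it vanishes for $x\le0$. Integrating by parts five times and letting $\sigma\to0$, we get $|m_1(x)|\le C(1+x)^{-5}$ for $x\ge0$ from \eqref{Md}. The Laplace transform of $m_1$ is $M$. Letting $\sigma\to0$ in \eqref{Mb},
\begin{equation}\label{m1}
|\hat m_1(\tau)|\le C\psi(\tau)/(1+\tau^2),\qquad\int m_1=M(0)>0 .
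\end{equation}

\medskip\noindent\emph{Step 3: $m_1>0$ on $(0,N\mu)$ for large $N$.}
Given $x$ in this interval, take $\sigma>0$ in \eqref{inv} such that $x=N\Psi'(\sigma)$. Then $m_1(x)$ is a positive multiple of
\[
\int_\R\re\exp\bigl(-N\Delta(v/\sqrt{N\Lambda})\bigr)\,dv .
\]
By \eqref{low}, the modulus of the integrand is at most $(1+v^2/(N\Lambda))^{-N\Lambda}\le(1+v^2)^{-1}$. Fix $V\ge1$. If $N$ is large in terms of $V$ alone, \eqref{up} shows that for $|v|\le V$ the phase is at most $1$ in modulus and the integrand is at least $\frac12e^{-Cv^2}$. The integral is then at least $e^{-C}-2/V$, which is positive for large $V$. These choices do not depend on $x$.

\medskip\noindent\emph{Step 4: the primitive of $m_1$.}
Let $\chi_N(v)=e^{i\sqrt N\mu v}\,\hat m_1(v/\sqrt N)/M(0)$. Since $\Psi$ is analytic at $0$, we have $\chi_N(v)\to e^{-\varsigma^2v^2/2}$, and $|\chi_N(v)-1|\le Cv^2$ for $|v|\le1$, uniformly in $N$. Letting $\sigma\to0$ in \eqref{low} gives $|\chi_N(v)|\le(1+v^2/2)^{-1}$. By Fourier inversion and dominated convergence,
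\[
\sup_x\Bigl|\frac1{M(0)}\int_{-\infty}^xm_1-\Phi\Bigl(\frac{x-N\mu}{\varsigma\sqrt N}\Bigr)\Bigr|
\le\frac1{2\pi}\int\bigl|\chi_N(v)-e^{-\varsigma^2v^2/2}\bigr|\frac{dv}{|v|}\to0 .
\]
Fix $N$ so that Step 3 applies and $\int_0^xm_1\ge M(0)/4$ for all $x\ge N\mu$.

\medskip\noindent\emph{Step 5: the tail.}
Let $k_\lambda(x)=(1+\lambda x)^{-3}1_{x>0}$ and $m=m_1*k_\lambda$. Then $m>0$ on $(0,N\mu]$. For $0\le y<x$ we have $1\le k_\lambda(x-y)/k_\lambda(x)\le(1+\lambda y)^3$. Hence, for all $x>0$,
\[
\Bigl|\frac{m(x)}{k_\lambda(x)}-\int_0^xm_1\Bigr|\le\int_0^\infty|m_1(y)|\bigl((1+\lambda y)^3-1\bigr)dy .
\]
For small $\lambda>0$ the right side is less than $M(0)/4$. Then $0<m\le Ck_\lambda$ on $(0,\infty)$. After normalization $m$ is a mixing density, and \eqref{m1} gives the required bound. \qed

\subsection{Local behaviour of the error}

For an integer $k$, put $I_k=[k-2,k+2]$ and $\Omega_k=\min_{I_k}\Omega$.

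\begin{lemma}\label{l1}
Assume \textup{(H)} and \textup{(R)}.

\textup{(a)} $\int_{I_k}\Omega\le C(1+\Omega_k)$. For $u\ge\Omega_k+1$, the set $\{t\in I_k:\Omega(t)>u\}$ is a union of at most $C(1+\Omega_k)$ intervals. Here $C$ is independent of $k$ and $u$.

\textup{(b)} $J_\theta<\infty$ if and only if $\sum_k\theta(\Omega_k)/(1+k^2)<\infty$.

\textup{(c)} If $J_\theta<\infty$, there is a mixing density with $|\hat m(t)|\le Ce^{-2\theta(\Omega(t))}/(1+t^2)$.
\end{lemma}

\begin{proof}
(a) We recall a standard fact. Let $F$ be analytic in the unit disc, with $|F|\le1$ and $F(0)\ne0$, and let $r<1$. Then the number of zeros of $F$ in $[-r,r]$ and the integral $\int_{-r}^r\log(1/|F|)$ are at most $C_r\log(1/|F(0)|)$. The first bound follows from Jensen's formula. For the second, write $F$ as a Blaschke product times a zero-free function. Harnack's inequality handles the zero-free part and each factor whose zero has modulus above $(1+r)/2$. For each remaining factor the integral is bounded, and its contribution to $\log(1/|F(0)|)$ is bounded below.

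By (H), $\varphi$ is analytic and bounded by some $M_0\ge1$ in the strip $|\im z|<a$. Let $t_k\in I_k$ minimize $\Omega$. The map $z\mapsto\tanh(\pi(z-t_k)/(4a))$ sends the strip onto the disc and $t_k$ to $0$. It sends $I_k$ into a fixed interval $[-r,r]$, with bounded distortion. It remains to apply the fact to
\[
\varphi(z)/M_0\qquad\text{and}\qquad\bigl(\varphi(z)\varphi(-z)-e^{-2u}\bigr)/(2M_0^2).
\]
Both have modulus at least $ce^{-2\Omega_k}$ at $t_k$.

(b) By (a) and Jensen's inequality, $4\theta(\Omega_k)\le\int_{I_k}\theta(\Omega)\le C(1+\theta(\Omega_k))$.

(c) Let $\psi_0(t)=\inf_\tau\{e^{-\theta(\Omega(\tau))}+|t-\tau|\}$. It is even and $1$-Lipschitz, with $\psi_0\le e^{-\theta(\Omega)}$ and $\psi_0(0)>0$. Put $v_k=\theta(\Omega_k+1)+\log(1+\Omega_k)$. By (R), $v_k\le C(1+\theta(\Omega_k))$.

Let $v\ge v_k$. If $t\in[k,k+1]$ and $\psi_0(t)<e^{-v}$, then $t$ is within $e^{-v}$ of $E_v=\{\tau\in I_k:\theta(\Omega(\tau))>v\}$. By (a), such $t$ form a set of measure at most $|E_v|+C(1+\Omega_k)e^{-v}$. Integration in $v$ gives
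\[
\int_k^{k+1}\log(1/\psi_0)\le v_k+\int_{I_k}\theta(\Omega)+C\le C(1+\theta(\Omega_k)).
\]
By (b), Theorem \ref{t4} applies to $\psi=\psi_0^2$.
\end{proof}

\subsection{Reduction of an arbitrary index to an additive one}

Let $I$ be either $\R$ or a compact interval with $0$ in its interior. We identify $G$ with the density $g$ of $X$. The set $\mathcal D$ of probability densities on $I$ is a complete metric space for the $L^1$ distance.

The next lemma uses Baire's theorem, whose role in estimation goes back to \cite{ls}, and the duality between two-point bounds and linear estimators \cite{dl,pw}. That duality is a statement about affine functionals. Step 2 of the proof is what allows us to treat all indices.

\begin{lemma}\label{l2}
Let $P:\mathcal D\to\R$ satisfy \textup{(F)} and \textup{(M)}, and let a countable family of rates satisfying \textup{(R)} be given. Suppose that there is an estimator such that, at each $g\in\mathcal D$, $T_n-P(g)=O_P(r_n)$ for some rate of the family. Then there are a rate $r_n$ of the family, a nonzero $f\in L^\infty(I)$ vanishing for $x<0$, and bounded Borel functions $h_n$ on $\R$ such that
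\begin{equation}\label{approx}
\|h_n\|_\infty\le Cn,\qquad\|f-\K h_n\|_{L^\infty(I)}\le C\sqrt{r_n}\qquad(n\ge1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a local modulus of continuity.}
For a rate of the family and an integer $C_0\ge1$, let
\[
S=\bigl\{g:\ \PP_g(|T_n-P(g)|>C_0r_n)\le1/4\ \text{ for all }n\ge C_0\bigr\}.
\]
These countably many sets cover $\mathcal D$. For $g,g'\in S$ and $n\ge C_0$,
\begin{equation}\label{mod}
\|K*(g-g')\|_1\le\frac1{2n}\quad\Longrightarrow\quad|P(g)-P(g')|\le2C_0r_n .
\end{equation}
Indeed, the laws of the two samples are within $1/4$ in total variation. So the events $|T_n-P(g)|\le C_0r_n$ and $|T_n-P(g')|\le C_0r_n$ have $\PP_g$-probabilities at least $3/4$ and $1/2$, and they intersect. In particular $P$ is uniformly continuous on $S$.

The set $S$ is closed. If $g_i\in S$ and $g_i\to g$, then $P(g_i)$ has a limit $p_*$, and $\PP_g(|T_n-p_*|>C_0r_n)\le1/4$ for each $n\ge C_0$. Since $T_n\to P(g)$ in $\PP_g$-probability, $p_*=P(g)$. By Baire's theorem, one of the sets $S$ contains an open ball $\mathcal B$ of $\mathcal D$, say of radius $4\varrho<1$.

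\medskip\noindent\emph{Step 2: a nonzero seminorm.}
Axiom (M) implies that $P$ is constant on no ball: mix the centre with a small proportion of poor individuals, and then lower their incomes. So there are $g,g'$ within $\varrho$ of the centre of $\mathcal B$ with $P(g')-P(g)=3\Gamma>0$. Choose $0<\eta<\varrho$ such that $P$ differs by at most $\Gamma$ at any two points of $\mathcal B$ within distance $2\eta$.

Let $n_j$ be the least $n\ge C_0$ with $r_n\le4^{-j}$. Choose $j_0\ge1$ with $2C_0\sum_{j\ge j_0}4^{-j}\le\Gamma/2$. On the space $L^1_0$ of integrable functions on $I$ with integral zero, define
\[
q_j(e)=\max\{2^j\eta^{-1}\|e\|_1,\ 2n_j\|K*e\|_1\},\qquad q(e)=\inf\sum_{j\ge j_0}4^{-j}q_j(\nu_j).
\]
The infimum is over finite decompositions $e=\nu_0+\sum_{j\ge j_0}\nu_j$ in $L^1_0$ in which $\nu_0$ vanishes for $x>0$. Then $q$ is a seminorm. We claim that $q(\nu)>0$ for $\nu=(1-\eta)(g'-g)$.

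Take such a decomposition of $\nu$. Put $N_j=\lfloor q_j(\nu_j)\rfloor+1$ and $e_j=\nu_j/N_j$, so that
\[
\|e_j\|_1\le\eta2^{-j},\qquad\|K*e_j\|_1\le1/(2n_j).
\]
Choose a function $e_*\ge\sum|e_j|$ on $I$ with integral $\eta$. For $s\in[0,1]$ and $a_j\in[0,1]$, the function
\begin{equation}\label{path}
(1-\eta)g+s\nu+e_*-\sum_ja_je_j
\end{equation}
is a probability density within $3\eta$ of $(1-s)g+sg'$. So it belongs to $\mathcal B$. Let $g_s$ be \eqref{path} with $a_j$ equal to the fractional part of $sN_j$. Then
\[
g_s=(1-\eta)g+e_*+s\nu_0+\sum_j\lfloor sN_j\rfloor e_j .
\]
Let $s$ run from $0$ to $1$. Between jumps, $g_s$ changes only among the non-poor, so $P$ does not change, by (F). There are $N_j$ jumps equal to $e_j$. We perform simultaneous jumps one at a time, so that all intermediate points have the form \eqref{path}. By \eqref{mod}, a jump $e_j$ changes $P$ by at most $2C_04^{-j}$. Finally, $g_0$ and $g_1$ are within $2\eta$ of $g$ and $g'$. Therefore
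\[
\Gamma\le P(g_1)-P(g_0)\le2C_0\sum_j4^{-j}N_j\le2C_0\sum_j4^{-j}q_j(\nu_j)+\Gamma/2 .
\]
This proves that $q(\nu)\ge\Gamma/(4C_0)$.

\medskip\noindent\emph{Step 3: duality.}
By the Hahn--Banach theorem, there is a nonzero linear form on $L^1_0$ dominated by $q$. It is bounded, so it is $e\mapsto\int fe$ for some $f\in L^\infty(I)$. It annihilates the functions of $L^1_0$ that vanish for $x>0$. So $f$ is constant for $x<0$, and we may take this constant to be $0$. For $j\ge j_0$,
\[
\Bigl|\int fe\Bigr|\le2^{-j}\eta^{-1}\|e\|_1+2n_j\|K*e\|_1\qquad(e\in L^1_0).
\]
Apply the Hahn--Banach theorem to the subspace $\{(e,K*e)\}$ of $L^1(I)\times L^1(\R)$. We obtain functions $u$ and $h$, with $\|u\|_\infty\le2^{-j}/\eta$ and $\|h\|_\infty\le2n_j$, such that $\int fe=\int(u+\K h)e$ on $L^1_0$. So $f-u-\K h$ is a constant of size at most $Cn_j$. Adding it to $h$, we have
\[
\|h\|_\infty\le Cn_j,\qquad\|f-\K h\|_{L^\infty(I)}\le C2^{-j}.
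\]
For $n\ge n_{j_0}$, use the largest $j$ with $r_n\le4^{-j}$. Then $n_j\le n$ and $2^{-j}\le2\sqrt{r_n}$, which gives \eqref{approx}. For smaller $n$, take $h_n=0$.
\end{proof}

\subsection{A uniqueness lemma}

For an exact equation $f=\K h$, the role of the logarithmic integral is classical \cite{paley,nyman}. We need a version for approximate solutions. We use Carlson's inequality $\|u\|_1^2\le C\|\hat u\|_2\|\hat u'\|_2$.

\begin{lemma}\label{l3}
Assume \textup{(H)} and \textup{(R)}. If a nonzero $f\in L^\infty(\R)$ vanishes for $x<0$ and satisfies \eqref{approx} with $I=\R$, then $J_\theta<\infty$.
\end{lemma}

\begin{proof}
Fix a Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1/2,1/2]$ and $\hat\kappa=0$ outside $[-1,1]$. Let $t\in[k,k+1]$ and write $u_t(x)=e^{-itx}u(x)$. The Fourier transform of $K*\kappa_t$ is $\varphi(-\tau)\hat\kappa(\tau+t)$. On its support $|\varphi|\le e^{-\Omega_k}$, and $\varphi'$ is bounded. Carlson's inequality gives $\|K*\kappa_t\|_1\le Ce^{-\Omega_k/2}$. Hence, by \eqref{approx}, for every $\chi\in L^1$,
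\[
\Bigl|\int f\,(\kappa*\chi)_t\Bigr|\le C\bigl(\sqrt{r_n}+ne^{-\Omega_k/2}\bigr)\|\chi\|_1 .
\]
Take $n=\lceil e^{\Omega_k/4}\rceil$ and $L=1+\theta(\Omega_k)/8$. By (R), the right side is at most $Ce^{-L}\|\chi\|_1$.

Let $b=1/16$ and choose $\chi(x)=e^{-bx}\Phi\bigl((x+(1-b)L)/\sqrt L\bigr)$. With $z=b+i\tau$,
\[
\hat\chi(\tau)=z^{-1}\exp\bigl((1-b)Lz+Lz^2/2\bigr),\qquad|\hat\chi(\tau)|\le16\,e^{L/16-L\tau^2/2}.
\]
Also $|\hat\chi'(\tau)|\le CL(1+|\tau|)|\hat\chi(\tau)|$. From $\|\chi\|_1=\hat\chi(0)$, Carlson's inequality and the Gaussian tail bound, we get respectively
\[
\|\chi\|_1\le16e^{L/16},\quad\|\chi-\kappa*\chi\|_1\le CLe^{-L/16},\quad\int_0^\infty|\chi(x)-e^{-bx}|\,dx\le Ce^{-L/4}.
\]
Let $F(s)=\int_0^\infty e^{-sx}f(x)\,dx$. Combining these estimates,
\[
|F(b+it)|\le Ce^{-L/20}\le Ce^{-\theta(\Omega_k)/160}\qquad(k\le t\le k+1).
\]
The function $F$ is analytic, bounded and not identically zero for $\re s>b/2$. Therefore $\int\log|F(b+it)|(1+t^2)^{-1}dt>-\infty$ (see \cite[Chapter III]{koosis}). Lemma \ref{l1}(b) completes the proof.
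\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}

Suppose that $J_\theta<\infty$, and take $m$ from Lemma \ref{l1}(c). We have $P_{m,\alpha}(G)=\E f(X)$, where now
\[
f(x)=p(Ze^{-x})=\int(1-e^{-(x-u)})_+^\alpha\,m(u)\,du .
\]
This is the distribution function of a positive random variable with finite mean. Its transform $\beta(t)=\int e^{-itx}df(x)$ satisfies $|\beta|\le|\hat m|$ and $\beta(t)=1+O(t)$. The inversion formula for distribution functions reads
\begin{equation}\label{gp}
f(x)=\frac12+\frac1\pi\int_0^\infty\im\bigl(e^{itx}\beta(t)\bigr)\frac{dt}t .
\end{equation}
For $\frac12\log2\le u\le\infty$ define
\begin{equation}\label{h}
h^{u}(w)=\frac12+\frac1\pi\int_{\{t>0:\ \Omega(t)<u\}}\im\Bigl(e^{itw}\frac{\beta(t)}{\varphi(t)}\Bigr)\frac{dt}t .
\end{equation}
The domain of integration contains a fixed interval $(0,t_0)$. There the integrand is $\sin(tw)/t+O(1)$, whose integral is bounded in $w$. For $t\ge t_0$ we use the bound on $\hat m$. Since $\E|\varepsilon|<\infty$, Fubini's theorem shows that $\K h^u$ is given by \eqref{gp} with the integral restricted to $\{\Omega<u\}$. Thus
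\begin{equation}\label{bv}
\|h^u\|_\infty\le C\sup_{0\le v<u}e^{v-2\theta(v)},\qquad\|\K h^u-f\|_\infty\le Ce^{-2\theta(u)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
Assume (a). For $n\ge2$ take $u=\frac12\log n$ and $T_n=n^{-1}\sum h^u(W_i)$. As $2\theta(u)\ge\theta(\log n)$, the bias is at most $Cr_n$. The function $v-2\theta(v)$ is convex, so $\|h^u\|_\infty\le C\max(1,\sqrt n\,r_n)=C\sqrt n\,r_n$. The variance is then at most $Cr_n^2$, which proves (b). Clearly (b) implies (c). Lemmas \ref{l2} and \ref{l3} show that (c) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume (a), and take $\theta(v)=v/2$ and $u=\infty$. By \eqref{bv}, $h=h^\infty$ is bounded and $\K h=f$. This is (b). The central limit theorem gives (c), and (c) implies (d). Assume (d), and apply Lemma \ref{l2} to the family $\theta_i(v)=v/(2i)$, $i\ge1$. By Lemma \ref{l3}, $J_{\theta_i}<\infty$ for some $i$, which is (a).
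\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Here $I=[\log(Z/y_1),\log(Z/y_0)]$, and we choose $b\ge1$ with $I\subset[-b,b]$. Let $E_j(u)$ be the distance in $L^\infty(I)$ from $u$ to the polynomials of degree at most $j$.

We use the following theorem of Levinson (\cite[Chapter V]{lev}; see also \cite[Chapter VII]{koosis}). \emph{Suppose that a nonzero integrable function on the circle vanishes on an arc, and that its Fourier coefficients of order $\pm j$ are $O(e^{-\gamma_j})$, where $\gamma_j\ge0$ is non-decreasing. Then $\sum\gamma_j/j^2<\infty$.}

\medskip\noindent\emph{Necessity.}
We first show that
\begin{equation}\label{bern}
E_j(\K h)\le C\|h\|_\infty e^{-\lambda_j},
\end{equation}
with $\lambda_j=c'j$ in case (i) and $\lambda_j=\frac14j\log j$ in case (ii).

In case (i), $\varphi''$ is bounded, so Taylor's formula with step $e^{-c|t|/2}$ gives $|\varphi'(t)|\le Ce^{-c|t|/2}$. The error has a density $k$ that is analytic for $|\im z|<c$. By Carlson's inequality, $\int|k(x+iy)|\,dx\le C$ for $|y|\le c/4$. So $\K h(z)=\int h(w)k(w-z)\,dw$ is analytic and bounded by $C\|h\|_\infty$ for $|\im z|<c/4$. Its Chebyshev expansion on $I$ then converges geometrically, which is \eqref{bern}. In case (ii), $\K h$ is entire and $|\K h(z)|\le\|h\|_\infty e^{C|z|^2}$. Cauchy's estimates on $|z|=\sqrt j$ give \eqref{bern} for the Taylor polynomial.

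Take $f$ from Lemma \ref{l2} and $n=\lceil e^{\lambda_j/2}\rceil$. Then
\[
E_j(f)\le C\sqrt{r_n}+Cne^{-\lambda_j}\le Ce^{-\theta(\lambda_j)/4}.
\]
Write $I=[x_0-l,x_0+l]$. The function $v\mapsto f(x_0+l\cos v)$ is nonzero and vanishes on an arc. Its Fourier coefficients of order $\pm(j+1)$ have modulus at most $E_j(f)$. Levinson's theorem gives $\sum\theta(\lambda_j)/j^2<\infty$, which is the stated condition in each case.

\medskip\noindent\emph{Sufficiency in} (ii).
By shifting the data we may assume that $\E\varepsilon=0$. Put $\Theta(t)=\theta(t\log(e+t))$ for $t\ge0$. It is increasing and $\int_1^\infty\Theta(t)t^{-2}dt<\infty$, so $\Theta(t)=o(t)$. Let $N=3e^2b$. By (R), $\psi(t)=e^{-N\Theta(|t|)}$ is Lipschitz. Take $m$ from Theorem \ref{t4}, and let $f$ and $\beta$ be as in \eqref{gp}.

Put $j=\lfloor\log n/(2\log\log n)\rfloor$ and $T=j/(e^2b)$. For large $n$,
\[
\theta(\log n)\le N\Theta(T)=o(j).
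\]
Hence $e^{-N\Theta(T)}$, $e^{-j}$ and $n^{-1/5}$ are eventually at most $r_n$. Consider the real polynomial
\[
\Pi(x)=\frac1\pi\int_0^T\im\Bigl(\beta(t)\sum_{l=1}^j\frac{(itx)^l}{l!}\Bigr)\frac{dt}t .
\]
The moduli of its coefficients sum to at most $Ce^T$. Since $f(0)=0$, formula \eqref{gp} gives on $I$
\[
|f-\Pi|\le Ce^{-N\Theta(T)}+C(Tb)^j/j!\le Ce^{-N\Theta(T)}+Ce^{-j}\le Cr_n .
\]
Let $\varepsilon'$ be an independent copy of $\varepsilon$ and put $h(w)=\E\Pi(w+i\varepsilon')$, which is real. The law of $\varepsilon+i\varepsilon'$ is rotation invariant, so $\K h=\Pi$; this is the Hermite estimator of \cite{stef}. By Gaussian moment bounds, for $x\in I$,
\[
\bigl(\E h(x+\varepsilon)^2\bigr)^{1/2}\le Ce^T(C\sqrt j)^j\le n^{1/4+o(1)}.
\]
So $n^{-1}\sum h(W_i)$ has bias $O(r_n)$ and standard deviation $O(n^{-1/5})$, uniformly on $\G_0$. \qed

\section{Results for particular errors}

\subsection{Errors that admit a perfect measure}

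For log-Laplace, Pareto and beta errors, $|\varphi(t)|\ge c(1+|t|)^{-q}$ for some $q$. One index serves for all errors with this property. Take the inverse Gaussian density
\[
m(u)=(2\pi u^3)^{-1/2}e^{-(u-1)^2/(2u)},\qquad|\hat m(t)|\le e^{1-\sqrt{|t|}},
\]
and use \eqref{h} with $u=\infty$. In the log-Laplace case $\varphi(t)=(1+s^2t^2)^{-1}$, and the estimator reduces to the sample mean of $f(W_i)-s^2f''(W_i)$.

Theorem \ref{t1} also covers two large classes of errors satisfying (H) for which $\varphi$ may have zeros.

The first consists of errors that are bounded above, or bounded away from $0$. Pure under-reporting, $U\le1$, is an example. Up to a factor $e^{i\lambda t}$, $\varphi$ is then the boundary value of a bounded analytic function in a half-plane, so its logarithmic integral converges.

The second consists of errors with $\PP(U=1)>0$, so that some households report exactly, although we do not know which. The average of $\varphi$ over $[k-L,k+L]$ tends to $\PP(U=1)$ as $L\to\infty$, uniformly in $k$. So the minimum of $\Omega$ over these intervals is bounded for a fixed large $L$. The proof of Lemma \ref{l1}(a) works for intervals of any fixed length, and the logarithmic integral converges.

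\subsection{Errors that admit only almost perfect measures}

For gamma, Weibull and log-logistic errors, $\Omega(t)\sim c|t|$. For lognormal errors, $\Omega(t)=ct^2$. None of them admits a perfect measure. Theorems \ref{t2} and \ref{t3} give the following thresholds. In each case $\theta$ is specified for large arguments and is taken linear on an initial interval.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Error $U$ & Incomes & Rate $r_n$ & Attainable iff\\
\hline
gamma, Weibull, log-logistic & $\G$ or $\G_0$ & $n^{-1/(\log\log n)^\gamma}$ & $\gamma>1$\\
lognormal & $\G_0$ & $n^{-1/(\log\log n)^\gamma}$ & $\gamma>2$\\
lognormal & $\G$ & $e^{-\sqrt{\log n}/(\log\log n)^\gamma}$ & $\gamma>1$\\
\hline
\end{tabular}
\end{center}

\medskip
All these rates are faster than any negative power of $\log n$. For such errors, the minimax rates of the headcount ratio over the usual smoothness classes are logarithmic \cite{fan,dgj}.

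\subsection{The scope of the impossibility}

Axiom (M) was used only to ensure that $P$ is constant on no ball. The negative results therefore hold for every index with this property that satisfies (F), for instance the headcount ratio.

Infinite differentiability of the income density does not help in Theorems \ref{t1} and \ref{t2}. Let $\kappa_0$ be a $C^\infty$ density carried by $[-1,0]$, and require the estimator to work only when $X$ has a density $\kappa_0*g$. The index $g\mapsto P(\kappa_0*g)$ satisfies (F) and is constant on no ball. It is observed through the error $K*\kappa_0$, which satisfies (H) and has a larger $\Omega$. So the same conditions on $K$ remain necessary. Much stronger restrictions on $G$, such as a Gaussian component in $X$, can restore polynomial rates; see \cite{ks}.

The focus axiom cannot be dropped. Under lognormal errors, $G\mapsto\E(1-YU/Z)_+^3$ is monotone, transfer sensitive and decomposable, and it is estimated by a sample mean. However, it changes when the income of a non-poor individual changes.

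\section{Conclusion}

For a known independent multiplicative error satisfying (H), and an unrestricted income density, one integral decides whether a perfect poverty measure exists. A family of such integrals decides which of the rates (R) can be reached. Whenever such a rate can be reached by some index satisfying focus and monotonicity, it is reached by a non-weighted GPI satisfying all the standard axioms. So, on this scale of rates, the further axioms cost nothing, and nothing is gained by leaving Lo's family. We have not treated errors whose law must be estimated or depends on the income, and the exact test for a general error on a bounded income range remains open.

\end{document}
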